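\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{argmin}

\title{Safety Certificates That Stay Feasible Without a Model:
The Role of the Input Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A safety certificate that is learned online can become infeasible, and a
controller without a backup must then try inputs that may violate it. This
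paper asks whether that ever has to happen a second time. For unknown
Lipschitz control-affine systems with $m$ inputs and a robustly feasible
control barrier function, the answer is determined by the shape of the input
set. Suppose that no cap of this set lies in a hyperplane with admissible
inputs on both sides. Then a sufficiently fast controller satisfies the
barrier constraint at all times after its first $m$ samples, and the number
$m$ is optimal. For every other compact input set, no controller has a uniform
bound on its number of violations, at any sampling rate. For example, one
on-off actuator among continuous ones is harmless, but two are not. The shape
also governs the sampling frequency. The frequency needed for safety grows
linearly in $m$ for boxes, ellipsoids and simplices, and as $m^{3/2}$, up to a
factor $\sqrt{\log m}$, for the worst convex set. Our guarantees are
deterministic and independent of the state dimension.
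\end{abstract}

\section{Introduction}

Control barrier functions (CBFs) turn a state constraint into an inequality on
the input, which a safety filter can enforce at run time \cite{ames}. If the
dynamics are unknown, the inequality has to be certified from data. The
certificate becomes infeasible when the system reaches states about which the
data say too little.

Capone, Cosner, Ames and Hirche \cite{capone23,capone25} showed that this need
not be fatal. If the true CBF constraint is feasible with a margin $\epsilon$,
then fast optimistic exploration with a Gaussian process restores the
certificate before the state leaves the safe set. However, the exploratory
inputs may violate the constraint, and infeasibility can recur as the state
moves. The bound on the number of such inputs in \cite[Thm.~3.2]{capone25} is
at least of order $\epsilon^{-2}$ times the information gain of the kernel.
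Casta\~neda et al.\ \cite{castaneda} obtain recursive feasibility, but assume
an initial safe direction and unbounded inputs. Filters built on Lipschitz
bounds \cite{niu,mesbah} are safe provided that their robust constraint is
feasible. Closest to our positive results is myopic control \cite{ornik},
which re-estimates the local dynamics by perturbing the current input. For box
constraints and fast enough sampling, its near-optimality guarantee can be
used to maintain a CBF constraint after a start-up phase. To our knowledge, it
has not been asked for which input sets this is possible, or how its cost
depends on the set.

In this work, we address both questions. We characterize the compact input
sets for which a certificate, once obtained, can be kept feasible forever, and
show that obtaining it takes exactly $m$ samples
(Theorems~\ref{thm:suff} and~\ref{thm:nec}). For convex sets we give an
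explicit safety filter (Theorem~\ref{thm:convex}). Compared with the frequency
that suffices for a known model, it samples $O(m)$ times faster for common
input sets and $O(m^{3/2})$ times faster in general. The first factor is
optimal and the second is optimal up to $\sqrt{\log m}$, even among randomized
controllers that only have to stay in the safe set (Theorem~\ref{thm:rate}).

Several tools are borrowed. Probing by finite differences is the mechanism of
\cite{ornik}, and rescaling an input toward a safe one is standard in
constrained linear bandits \cite{pacchiano}. Our impossibility results are in
the spirit of the limits on feedback in \cite{xie}. The random polytopes that
we use go back to the finite-dimensional basis problem \cite{gluskin,szarek},
and nearly orthogonal vectors cause a related $\sqrt m$ loss in misspecified
bandits \cite{lattimore}.

Section~\ref{sec:setting} fixes the setting.\footnote{\textbf{Notation:}
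$\|\cdot\|_2$ is the Euclidean norm. $\A$ is the $(m+1)$-dimensional space of
affine functions on $\R^m$, with norm $\|\ell\|=\max_{u\in\U}|\ell(u)|$. We
write $\max\ell$ for $\max_{u\in\U}\ell(u)$, and sets such as $\{\ell>0\}$ are
subsets of $\U$. Logarithms are natural.}
Section~\ref{sec:main} contains the characterization and the filter, and
Section~\ref{sec:rate} the lower bounds on the frequency. We discuss
limitations in Section~\ref{sec:disc} and conclude in Section~\ref{sec:concl}.

\section{Background and Problem Setting}\label{sec:setting}

We study the system
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad x\in\X,\quad u\in\U,
\end{equation}
where $\X\subseteq\R^n$ is open and $f,g$ are unknown and locally Lipschitz.
The known input set $\U\subset\R^m$, $m\ge1$, is compact. We assume that its
affine hull is $\R^m$, which can be arranged by reparametrizing the input.

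\subsection{Barrier Functions and Sampled Controllers}

The safe set $\C=\{x: h(x)\ge0\}\subset\X$ is compact, where $h$ is a known
$C^1$ function with regular value $0$. Given a known extended class
$\mathcal K_\infty$ function $\alpha$, let
\begin{align*}
\dot h(x,u)&\triangleq\tfrac{\partial h}{\partial x}(x)\,(f(x)+g(x)u),\\
\psi(x,u)&\triangleq\dot h(x,u)+\alpha(h(x)).
\end{align*}
The CBF constraint is $\psi(x,u)\ge0$.

\begin{assumption}\label{as}
There are known constants $\epsilon,M,V,L>0$ such that, for all $x,x'\in\X$
and $u\in\U$,
\begin{gather*}
\max\psi(x,\cdot)\ge\epsilon,\qquad \|f(x)+g(x)u\|_2\le M,\\
|\dot h(x,u)|+|\alpha(h(x))|\le V,\\
|\dot h(x,u)-\dot h(x',u)|+|\alpha(h(x))-\alpha(h(x'))|\le L\|x-x'\|_2 .
\end{gather*}
\end{assumption}

We call such systems \emph{admissible}. The first two conditions are those of
\cite{capone23}. The last two take the place of its kernel assumption.

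A controller with sampling period $\tau$ holds an input $u_k\in\U$ on
$[k\tau,(k+1)\tau)$, $k\ge0$. This period is \emph{violating} if
$\psi(x(t),u_k)<0$ at some time in it. Our controllers learn only from the
numbers
\[
y_k\triangleq\frac{h(x((k+1)\tau))-h(x(k\tau))}{\tau}+\alpha(h(x(k\tau))).
\]
Put $\psi_t\triangleq\psi(x(t),\cdot)\in\A$ and $\eta\triangleq LM\tau$. As
long as the solution exists in $\X$, Assumption~\ref{as} gives
\begin{equation}\label{eq:eta}
|y_k-\psi_{k\tau}(u_k)|\le\eta,\qquad
\|\psi_t-\psi_s\|\le\eta\ \text{ if }|t-s|\le\tau .
\end{equation}

\begin{lemma}\label{lem:safe}
If $h(x(0))\ge N\tau V$ and no period after the first $N$ is violating, then
$x(t)\in\C$ for all $t\ge0$.
\end{lemma}
\begin{proof}
Since $|\dot h|\le V$, we have $h\ge0$ up to time $N\tau$. Afterwards
$\dot h\ge-\alpha(h)>0$ whenever $h<0$, so $h$ cannot become negative. The
solution stays in the compact set $\C$ and therefore exists for all time.
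\end{proof}

\subsection{Test Systems}

Our impossibility results allow much stronger controllers. There, $u_k$ may be
any Borel function of a random seed, the past inputs and the whole trajectory
on $[0,k\tau]$. This includes access to past derivatives, with or without
noise. The controller may also depend on $\X,h,\alpha$ and $x(0)$, since only
$f$ and $g$ will be chosen after it.

\begin{definition}[Scenario]
A \emph{scenario} is a path $t\mapsto\ell_t\in\A$ on an interval $[0,T]$ such
that, for all $s,t$,
\[
\max\ell_t\ge\epsilon,\quad \|\ell_t\|\le\tfrac V8,\quad
\|\ell_t-\ell_s\|\le\tfrac{LM}{16}|t-s|.
\]
Its \emph{signal} under an input $u(\cdot)$ is $t\mapsto\ell_t(u(t))$.
\end{definition}

Every scenario is realized by a planar system that reveals only the signal.

\begin{lemma}\label{lem:embed}
Let $V\ge8\epsilon$ and $h_0>0$. There is $H>0$ such that, for every $T$, one
can choose $\X\subset\R^2$, $h$, $\alpha$ and $x(0)$ with $h(x(0))=h_0$ and
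the following property. For each scenario on $[0,T]$ there are admissible
$f,g$ such that, until time $T$ or the exit from $\C$,
\begin{enumerate}
\item $\psi_t=\ell_t$ and $h(x(t))\le H$;
\item the trajectory on $[0,t]$ is a function of the signal on $[0,t)$, and
this function is the same for all scenarios.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $a=2V/M$, $\lambda=L/(8a)$, $h_1=V/(8\lambda)$ and $H=\max\{h_0,h_1\}$.
Take $R\ge\max\{2H/a,\,8V/L,\,MT\}$ and $\omega=M/(4R)$. In polar coordinates
$(r,\theta)$, put $h=a(R-r)$ for $r\ge R/4$ and $h=a(7R/8-2r^2/R)$ otherwise.
This function is $C^1$, and $\X=\{x:h(x)>-h_1\}$ is a disc of radius at most
$2R$. Let $\alpha(s)=\lambda s$ for $s\le h_1$. Continue $\alpha$ with a slope
in $(0,\lambda]$ so small that $|\alpha(h)|\le V/4$ on $\X$.

Extend the scenario to a path of period $2\pi/\omega\ge2T$ by running it
backward and then holding $\ell_0$. Let $\chi(r)$ be $0$ for $r\le R/4$, $1$
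for $r\ge R/2$, and affine in between. Consider
\[
\dot\theta=\omega,\qquad
\dot r=-\frac{\chi(r)}{a}\big(\ell_{\theta/\omega}(u)-\alpha(h)\big).
\]
This system is control-affine and Lipschitz, being a rotation near the origin.
It satisfies
\[
\dot h=\chi\,(\ell_{\theta/\omega}-\alpha(h)),\qquad
\psi=\chi\,\ell_{\theta/\omega}+(1-\chi)\,\alpha(h).
\]
Where $\chi<1$ we have $h>aR/2\ge H$, so $\alpha(h)\ge V/8\ge\epsilon$. Hence
$\max\psi\ge\epsilon$ everywhere. Also $|\dot h|+|\alpha(h)|\le5V/8$, and the
speed is at most $2R\omega+V/a=M$. The function $\alpha(h)$ is
$L/8$-Lipschitz. Since $\chi(r)/r\le2/R$, the Lipschitz constant of
$\dot h(\cdot,u)$ is at most
\[
\frac{LM}{16}\cdot\frac{2}{\omega R}+\frac L8+\frac4R\cdot\frac{3V}8
\le\frac{7L}8 .
\]
So the system is admissible.

Start at $\theta=0$ and $h=h_0$. Since $\dot h\le0$ wherever $h\ge h_1$, we
have $h\le H$ and hence $\chi=1$ along the trajectory. The trajectory is
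therefore determined by $\theta=\omega t$ and
$\dot h=\ell_t(u(t))-\alpha(h)$.
\end{proof}

On these systems we regard a controller as a function of its seed and the past
signal. We let it apply a fixed input after an exit from $\C$, and once the
signal has exceeded $V/8$ in absolute value.

\section{Keeping the Certificate Feasible}\label{sec:main}

A controller that never violates the constraint can only measure $\psi_t$
where $\psi_t\ge0$. This may be a small piece of $\U$, and the piece may
disappear. The controller must then know where to go without having tried. We
first determine when this is possible, and then give an explicit algorithm for
convex sets.

\subsection{A Characterization of the Input Sets}

\begin{definition}[Cap condition]
A \emph{cap} of $\U$ is a nonempty set $\{\ell>0\}$ with $\ell\in\A$. The set
$\U$ satisfies the \emph{cap condition} if every $\varphi\in\A$ that vanishes
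on some cap is either nonnegative on $\U$ or nonpositive on $\U$.
\end{definition}

\begin{example}
The condition holds if $\U$ is convex or is the closure of an open set,
because every cap then has interior points. It holds for compact connected
real-analytic submanifolds without boundary, such as spheres, by the identity
theorem. It also holds for $\{0,1\}\times[-1,1]^{m-1}$, where a function that
vanishes on a cap is a multiple of $u_1$ or of $1-u_1$.
\end{example}

\begin{example}
The condition fails for $\{0,1\}^2\times[-1,1]^{m-2}$, because $u_1-u_2$
vanishes on the cap $\{u_1+u_2<1/2\}$. It fails for every finite set when
$m\ge2$, because each vertex of $\conv\U$ is a cap. It can also fail for
connected sets. Let $\U$ consist of the points of $[-1,1]^m$ with at most $k$
nonzero entries, where $1\le k<m$. Then $u_m$ vanishes on the cap
$\{u_1+\dots+u_k>k-1/2\}$.
\end{example}

\begin{theorem}\label{thm:suff}
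Let $\U$ satisfy the cap condition. There is $\eta_0>0$, depending only on
$\U$, $\epsilon$ and $V$, such that for $LM\tau\le\eta_0$ a single
deterministic controller achieves the following on every admissible system
with $h(x(0))\ge m\tau V$. No period after the first $m$ is violating, and
$x(t)\in\C$ for all $t\ge0$. The controller uses finitely many input values
and observes only the numbers $y_k$.
\end{theorem}
\begin{proof}
The set $\F=\{\ell\in\A:\|\ell\|\le V,\ \max\ell\ge\epsilon\}$ is compact and
contains every $\psi_t$. Let $\ell_1,\dots,\ell_r\in\F$ be an
$\epsilon/4$-net of $\F$. Let $Q_j$ be a maximal affinely independent subset
of the cap $\{\ell_j>\epsilon/2\}$. Then $|Q_j|\le m+1$, and
\begin{equation}\label{eq:cover}
\max_{1\le j\le r}\ \min_{u\in Q_j}\ell(u)>\epsilon/4
\qquad\text{for all }\ell\in\F .
\end{equation}
Let $G\subseteq\U$ be a finite set that contains $Q_1,\dots,Q_r$ and has
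affine hull $\R^m$. Let $Q_0$ consist of $m$ affinely independent points of
$G$ on one facet of $\conv G$.

If two affine functions agree on some $Q_i$, then one of them is at most the
other on all of $G$. For $i=0$ this holds because a facet spans a supporting
hyperplane. For $i\ge1$ their difference vanishes on a cap, and the cap
condition applies.

We claim that there is $\rho>0$ with the following property. If $0\le i\le r$
and the members of $\mathcal S\subseteq\F$ differ pairwise by at most $\rho$
on $Q_i$, then there is $j\ge1$ such that
\begin{equation}\label{eq:next}
\ell\ge\epsilon/8\ \text{ on }Q_j\qquad\text{for all }\ell\in\mathcal S .
\end{equation}
Suppose not. Then for some fixed $i$ and arbitrarily small $\rho$ there is an
$r$-tuple in $\F$ whose members differ by at most $\rho$ on $Q_i$, and whose
$j$-th member has minimum below $\epsilon/8$ on $Q_j$. By compactness, there
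is an $r$-tuple in $\F$ whose members agree on $Q_i$, and whose $j$-th member
has minimum at most $\epsilon/8$ on $Q_j$. These members are totally ordered
on $G$. The smallest has minimum at most $\epsilon/8$ on every $Q_j$, $j\ge1$.
This contradicts \eqref{eq:cover} and proves the claim.

Set $\eta_0=\min\{\rho/(2m+4),\ \epsilon/(8m+8)\}$. The controller works in
rounds, beginning with $i=0$. In a round it applies each point of $Q_i$ for
one period. At the end $T$ of the round, let $\mathcal S$ consist of all
$\ell\in\F$ that match the round's measurements to within $(m+2)\eta$. By
\eqref{eq:eta}, $\psi_T\in\mathcal S$. The claim applies to $\mathcal S$, and
the controller uses the least $j$ satisfying \eqref{eq:next} for its next
round. Throughout that round, $\psi_t\ge\epsilon/8-(m+1)\eta\ge0$ on $Q_j$.
Thus only the first round, which has $m$ periods, can violate the constraint.
Lemma~\ref{lem:safe} gives safety.
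\end{proof}

\begin{remark}
The controller treats the inequality $\max\psi_t\ge\epsilon$ as data. If it
sees that no input with $u_1=0$ comes close to the margin, it can deduce a
safe input with $u_1=1$ that it has never tried. A certificate made only of
regression error bounds does not draw this conclusion.
\end{remark}

We now show that neither the number $m$ nor the cap condition can be improved.

\begin{theorem}\label{thm:nec}
Let $\tau>0$ and $h_0>0$ be arbitrary.
\begin{enumerate}
\item Let $V\ge24\epsilon$. For every $\U$ and every deterministic controller,
there is an admissible planar system with $h(x(0))=h_0$ on which the first $m$
periods are all violating or the state leaves $\C$.
\item If $\U$ fails the cap condition, there is a constant $C_\U$ such that
the following holds for $V\ge C_\U\,\epsilon$. For every $N$, every $\delta>0$
and every randomized controller, there is an admissible planar system with
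$h(x(0))=h_0$ on which, with probability at least $1-\delta$, more than $N$
periods are violating or the state leaves $\C$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:embed}, it suffices to construct scenarios whose length does
not depend on the controller.

1) Take $T=m\tau$, and let $u_0,\dots,u_{m-1}$ be the inputs chosen in
response to the constant signal $-\epsilon$. Some nonzero $\varphi\in\A$
vanishes at these $m$ points. Scale it, changing its sign if necessary, so
that $\max\varphi=\|\varphi\|=1$. The constant scenario
$-\epsilon+2\epsilon\varphi$ then produces the signal $-\epsilon$.

2) Let $\varphi$ vanish on the cap $\{\ell>0\}$ and take both signs on $\U$.
Scale these functions so that $\max\ell=2$ and
$\max(\pm\varphi)\ge\|\ell\|+5$. Put $C_\U=8(\|\ell\|+\|\varphi\|+4)$. A
\emph{trial} with sign $\sigma\in\{-1,1\}$ is the path
\[
\ell_t=\epsilon\,(\ell-c_t+\sigma s_t\varphi),
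\]
where $(c_t,s_t)$ moves linearly through
\[
(1,0)\to(1,1)\to(4,1)\to(1,1)\to(1,0).
\]
Each leg lasts a whole number of periods, large enough for the Lipschitz bound
on scenarios. If $c_t=1$, then $\ell_t=\epsilon$ at a maximizer of $\ell$,
since $\varphi$ vanishes there. If $s_t=1$, then $\ell_t\ge\epsilon$ at a
maximizer of $\sigma\varphi$. So a trial is a scenario, and its two endpoints
coincide and do not depend on $\sigma$.

Concatenate $n_0$ trials with independent fair signs. Consider one of them,
and condition on the seed and the earlier signs. The signal does not depend on
$\sigma$ until an input with $\varphi(u)\ne0$ is applied. If no such input is
applied in this trial, the signal is at most $-2\epsilon$ when $c_t=4$.
Otherwise, the first such input $u$ does not depend on $\sigma$. It lies
outside the cap, so $\ell(u)\le0$. With probability $1/2$ we have
$\sigma\varphi(u)<0$, and then $\ell_t(u)\le-\epsilon$.

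Hence the number of trials in which the signal becomes negative stochastically
dominates a binomial variable with parameters $(n_0,1/2)$. For large
$n_0=n_0(N,\delta)$ it exceeds $N$ with probability at least $1-\delta$. By
averaging, the same holds for some fixed sequence of signs.
\end{proof}

The second part remains true if the controller is told $\psi_0$, because
$\psi_0$ does not depend on the signs.

\subsection{A Safety Filter for Convex Input Sets}

Let $\U$ now be convex. We can then track almost the whole set of safe inputs,
at a frequency that depends on one geometric quantity.

\begin{definition}[Cap constant]\label{def:K}
A number $K\ge1$ is a \emph{cap constant} of $\U$ if, for every set
$S=\{\ell\ge0\}$ with $\ell\in\A$ and nonempty interior, there is a basis
$e_1,\dots,e_m$ of $\R^m$ such that
\[
P_k(S-S)\subseteq K(S-S),\qquad k=1,\dots,m.
\]
Here $P_k(\sum_i w_ie_i)=\sum_{i\le k}w_ie_i$.
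\end{definition}

\begin{lemma}\label{lem:K}
Every convex $\U$ has cap constant $\sqrt m$. Every Cartesian product of
intervals, simplices and ellipsoids has cap constant $1$.
\end{lemma}
\begin{proof}
By John's theorem \cite{ball}, there is a centered ellipsoid $\mathcal E$ with
$\mathcal E\subseteq S-S\subseteq\sqrt m\,\mathcal E$. A basis that is
orthogonal for $\mathcal E$ gives the first statement.

For the second, it suffices to find a point $p$ and a basis such that the maps
$u\mapsto p+P_k(u-p)$, $0\le k\le m$, send $\U$ into $\U$ and do not decrease
$\ell$. These maps then preserve $S$. For a simplex or an interval, take a
vertex $p$ that maximizes $\ell$, and the edges leaving it. An ellipsoid is an
affine image of the unit ball. For the ball, take an orthonormal basis whose
first vector $p=e_1$ maximizes $\ell$. For a product, concatenate the points
and the bases of the factors.
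\end{proof}

To \emph{probe} such a set $S$, scale its basis so that each $e_i$ lies on the
boundary of $S-S$, and write $e_i=u_i^+-u_i^-$ with $u_i^\pm\in S$. Apply
$u_1^+,u_1^-,\dots,u_m^+,u_m^-$ in this order, one period each, and record the
measurements $y_i^\pm$. The estimate $\hat\ell\in\A$ has linear part $\hat b$
given by $\hat b(e_i)=y_i^+-y_i^-$, and satisfies $\hat\ell(u_m^-)=y_m^-$.

\begin{lemma}\label{lem:probe}
If probing ends at time $T$, then $|\hat\ell-\psi_T|\le10Km\eta$ on $S$.
\end{lemma}
\begin{proof}
Let $b_i$ be the linear part of $\psi_t$ at the time when the period of
$u_i^-$ begins. By \eqref{eq:eta}, $|\hat b(e_i)-b_i(e_i)|\le3\eta$, and
$|b_k-b_{k+1}|\le4\eta$ on $S-S$. For $u\in S$, write
$w=u-u_m^-=\sum_iw_ie_i$. Since $w_ie_i=P_iw-P_{i-1}w$, we have $|w_i|\le2K$.
Summation by parts gives
\[
(\hat b-b_m)(w)=\sum_{i=1}^m w_i(\hat b-b_i)(e_i)
+\sum_{k=1}^{m-1}(b_k-b_{k+1})(P_kw).
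\]
The absolute value of this expression is at most $6Km\eta+4K(m-1)\eta$. The
error in $y_m^-$ and the drift during the last period add at most
$2\eta\le4K\eta$.
\end{proof}

Algorithm~\ref{alg} filters a nominal controller $\pi_{\mathrm{nom}}$. After
its first round, it probes only inside the set $\Pi$ that it has certified.

\begin{algorithm}[t]
\caption{Recursively Feasible Filter Without a Model}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Accuracy $\Delta\in(0,\epsilon/2]$
\STATE Set $\Pi=\U$.
\LOOP
\STATE Probe $\Pi$ for $2m$ periods and compute $\hat\ell$.
\STATE Set $\Pi=\{u\in\U:\hat\ell(u)\ge\Delta/2\}$.
\STATE In each of the next $8m$ periods, apply
$u_k=\argmin_{u\in\Pi}\|u-\pi_{\mathrm{nom}}(x(k\tau))\|_2$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:convex}
Let $\U$ be convex with cap constant $K$, let Assumption~\ref{as} hold, and
let $0<\Delta\le\epsilon/2$. Suppose that
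\[
\tau\le\frac{\Delta}{80\,K m\,LM},\qquad h(x(0))\ge2m\tau V .
\]
Then at every time $t\ge2m\tau$, the current set $\Pi$ of Algorithm~\ref{alg}
satisfies
\begin{equation}\label{eq:sandwich}
\emptyset\ne\{\psi_t\ge\Delta\}\subseteq\Pi\subseteq\{\psi_t\ge0\}.
\end{equation}
In particular, the filter is always feasible, no period after the first $2m$
is violating, and $x(t)\in\C$ for all $t\ge0$.
\end{theorem}
\begin{proof}
Put $E=\Delta/8$, so that $10Km\eta\le E$. Suppose that probing of $\Pi$ ends
at time $T$ and that $\Pi\supseteq\{\psi_T\ge\epsilon/2\}$. This is true in
the first round. By Lemma~\ref{lem:probe}, the error $d=\hat\ell-\psi_T$
satisfies $|d|\le E$ on $\{\psi_T\ge\epsilon/2\}$.

Let $u^*$ maximize $\psi_T$, so that $\psi_T(u^*)\ge\epsilon$. If
$\psi_T(u)<\epsilon/2$, the segment from $u^*$ to $u$ contains a point
$u'\in\U$ with $\psi_T(u')=\epsilon/2$. Then $u=u^*+r(u'-u^*)$, where
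\[
1\le r=1+\frac{\epsilon/2-\psi_T(u)}{\psi_T(u^*)-\epsilon/2}
\le2-\frac{2\psi_T(u)}\epsilon .
\]
Since $d$ is affine, $|d(u)|\le(2r-1)E$. As $4E\le\epsilon$, we obtain
\begin{equation}\label{eq:relative}
|d(u)|\le3E+\max\{-\psi_T(u),0\}\qquad\text{for all }u\in\U .
\end{equation}

The new set is $\Pi'=\{\hat\ell\ge4E\}$. If $\psi_T(u)<0$, then
\eqref{eq:relative} gives $\hat\ell(u)\le3E$, so $u\notin\Pi'$. At all other
points $|d|\le3E$. Hence
\[
\{\psi_T\ge7E\}\subseteq\Pi'\subseteq\{\psi_T\ge E\}.
\]
In particular, $\Pi'$ has nonempty interior and can be probed. It is used for
$10m$ periods, during which $\|\psi_t-\psi_T\|\le10m\eta\le E$. This proves
\eqref{eq:sandwich} for $\Pi'$ up to and including the end of the next
probing phase. Since $\Delta\le\epsilon/2$, the hypothesis at the start of the
proof holds again then. Induction and Lemma~\ref{lem:safe} complete the proof.
\end{proof}

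\section{Comparison with a Known Model}\label{sec:rate}

With a known model, $LM\tau\le\epsilon$ suffices. By \eqref{eq:eta}, one can
hold a maximizer of $\psi_{k\tau}$ for a whole period; see \cite{breeden} for
refined conditions. Theorem~\ref{thm:convex} with $\Delta=\epsilon/2$ asks for
a frequency that is $160Km$ times higher. We show that such a loss is
unavoidable, even if violations are allowed and the state starts arbitrarily
deep inside $\C$.

\begin{theorem}\label{thm:rate}
There are absolute constants $C$ and $m_0$, and for each $m\ge m_0$ a
centrally symmetric polytope $\U_m\subset\R^m$ with at most $2m^3$ vertices,
such that the following holds. Let $V\ge152\epsilon$, and suppose that either
\begin{enumerate}
\item $m\ge3$, $\U$ is arbitrary, and $LM\tau\ge C\epsilon/m$; or
\item $\U=\U_m$ and $LM\tau\ge C\epsilon\sqrt{\log m}\,/\,m^{3/2}$.
\end{enumerate}
Then for all $h_0,\delta>0$ and every randomized controller, some admissible
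planar system with $h(x(0))=h_0$ leaves $\C$ with probability at least
$1-\delta$.
\end{theorem}

Theorems~\ref{thm:convex} and~\ref{thm:rate} determine the frequency needed
for safety once $h(x(0))\ge V\epsilon/(80LM)$ and $V\ge152\epsilon$. It is of
order $mLM/\epsilon$ for products of intervals, simplices and ellipsoids with
$m\ge3$. For the worst convex set it is of order $m^{3/2}LM/\epsilon$, up to
the factor $\sqrt{\log m}$.

The proof hides the safe inputs behind a slowly varying function that vanishes
wherever the controller looks.

\begin{definition}[Evasive set]
Let $q$ be an integer with $1\le q\le m/2$, and let $0<\gamma\le8$. The set
$\U$ is \emph{$(q,\gamma)$-evasive} if, for every finite sequence
$Q_0,\dots,Q_J\subseteq\U$ with $|Q_j|\le2q$, there are
$\varphi_0,\dots,\varphi_J\in\A$ such that
\[
\varphi_j=0\text{ on }Q_j,\qquad\|\varphi_j\|\le4,\qquad
\|\varphi_j-\varphi_{j-1}\|\le\gamma,
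\]
and $\max\varphi\ge1$ for every convex combination $\varphi$ of
$\varphi_{j-1}$ and $\varphi_j$.
\end{definition}

Here the $\varphi_j$ are chosen with knowledge of all future inputs. A volume
argument removes this advantage.

\begin{lemma}\label{lem:evade}
If $\U$ is $(q,\gamma)$-evasive, $V\ge152\epsilon$ and
$LM\tau\ge400\gamma\epsilon/q$, then the conclusion of
Theorem~\ref{thm:rate} holds.
\end{lemma}
\begin{proof}
Take $H$ from Lemma~\ref{lem:embed}. Choose $s_0,\dots,s_J\in[0,1]$ with
$s_0=s_J=0$ and $|s_j-s_{j-1}|\le\gamma$, such that $s_j=1$ for more than
$1+H/(\epsilon q\tau)$ consecutive indices. The corresponding times $jq\tau$
span an interval $I$ of length greater than $H/\epsilon$.

Each $\Xi=(\ell^1,\dots,\ell^{J-1})\in\A^{J-1}$ defines a piecewise linear
path that equals $\ell^j$ at time $jq\tau$, where
$\ell^0=\ell^J\equiv2\epsilon$. Let $\mathcal P$ be the compact set of $\Xi$
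whose path is a scenario, and let
\[
\mathcal N=\{\Xi:\ \|\ell^j-(2-4s_j)\epsilon\|\le\gamma\epsilon/8
\ \text{ for all }j\}.
\]
For any $(\varphi_j)$ as in the definition of evasiveness, we claim that
\begin{equation}\label{eq:shift}
\mathcal N+(4\epsilon s_j\varphi_j)_{j=1}^{J-1}\subseteq\mathcal P .
\end{equation}
Indeed, each point of a shifted path has the form
$(2-4s)\epsilon+\xi+4\epsilon s\varphi$. Here $s\in[0,1]$,
$\|\xi\|\le\epsilon$, and $\varphi$ is a convex combination of some
$\varphi_{j-1}$ and $\varphi_j$. Its maximum is at least $\epsilon$, and its
norm is at most $19\epsilon\le V/8$. Consecutive nodes differ by at most
$(4+\frac14+16+4)\gamma\epsilon\le25\gamma\epsilon\le LMq\tau/16$. This proves
\eqref{eq:shift}.

Now run a deterministic controller on the path of $\Xi$. The signal in a
period is determined by the values of the two adjacent nodes at the current
input. Each unknown node is thus evaluated $2q$ times. If an evaluation point
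lies in the affine hull of the earlier ones for that node, its value is
already known. In that case, evaluate instead at the first point of a fixed
affine basis in $\U$ that lies outside this hull. Such a point exists since
$2q\le m$.

We obtain $r=2q(J-1)$ linearly independent functionals of $\Xi$. Each is a
Borel function of the earlier answers, and together their values determine the
signal. The set of $\Xi$ that give a prescribed list of answers is an affine
subspace, which we call a fiber. Its direction space is
$\{(\varphi_j):\varphi_j=0\text{ on }Q_j\}$, where $Q_j$ consists of the $2q$
points at which node $j$ is evaluated on that fiber. Fix a Euclidean structure
on $\A^{J-1}$, orthonormalize the functionals in the order in which they are
used, and label the fibers $Z_y$ by the resulting answers $y\in\R^r$.
Applying Fubini's theorem once for each functional gives
\begin{equation}\label{eq:fubini}
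\vol(A)=\int_{\R^r}\vol_{Z_y}(A\cap Z_y)\,dy
\end{equation}
for every Borel set $A\subseteq\A^{J-1}$.

On each fiber, apply evasiveness to its sets $Q_j$, with
$Q_0=Q_J=\emptyset$. The translation in \eqref{eq:shift} preserves the fiber,
so
\[
\vol_{Z_y}(\mathcal P\cap Z_y)\ge\vol_{Z_y}(\mathcal N\cap Z_y).
\]
Let $B$ be the set of $\Xi$ whose signal is at most $-\epsilon$ throughout
$I$. It is a Borel union of fibers, and it contains $\mathcal N$. By
\eqref{eq:fubini}, $\vol(\mathcal P\cap B)\ge\vol(\mathcal N)$. Hence a
uniformly random $\Xi\in\mathcal P$ lies in $B$ with probability at least
\[
p=\vol(\mathcal N)/\vol(\mathcal P)>0,
\]
and $p$ does not depend on the controller.

Choose $n_0$ with $(1-p)^{n_0}\le\delta$. Concatenate the paths of $n_0$
independent uniform elements of $\mathcal P$, and realize the result by
Lemma~\ref{lem:embed}. Given the seed and the earlier draws, the controller is
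deterministic. So with probability at least $1-\delta$, the signal is at most
$-\epsilon$ on some interval longer than $H/\epsilon$. The state cannot remain
in $\C$ through such an interval, since there we would have $0\le h\le H$ and
$\dot h\le-\epsilon$. Averaging over the draws gives one fixed system with the
same bound.
\end{proof}

It remains to construct evasive sets. In the next lemma, a vector $b$ is
identified with the function $u\mapsto\langle b,u\rangle$.

\begin{lemma}\label{lem:poly}
Let $m$ be large, $N=m^3$ and $\mu=4\sqrt{(\log m)/m}$. There are unit vectors
$v_1,\dots,v_N$ spanning $\R^m$ such that, for $\U=\conv\{\pm v_i\}$:
\begin{enumerate}
\item $|\langle v_i,v_l\rangle|\le\mu$ for all $i\ne l$;
\item for every subspace $F$ with $\dim F\le m/2$, all but $3m^2$ indices $i$
admit a vector $b\perp F$ with $\|b-v_i\|\le9\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
Draw the $v_i$ independently and uniformly from the sphere. They span $\R^m$
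almost surely. We use two standard estimates for a uniform unit vector $v$. If
$\|z\|_2\le1$, then
$\Pr(|\langle v,z\rangle|>\mu)\le2e^{-m\mu^2/2}=2m^{-8}$
\cite[Lem.~2.2]{ball}. If $P$ is an orthogonal projection of rank
$\lceil m/2\rceil$, then $\Pr(\langle Pv,v\rangle<1/3)\le e^{-m/60}$
\cite[Lem.~2.2]{dasgupta}. By the first estimate, 1) fails with probability at
most $m^{-2}$.

Fix such a projection $P$. Call $i$ \emph{short} if
$\langle Pv_i,v_i\rangle<1/3$. The probability that at least $m^2$ indices are
short is at most $(Ne^{-m/60})^{m^2}$. Next, join $i\ne l$ by an edge if
$|\langle Pv_i,v_l\rangle|>\mu$. If at least $2m^2$ indices are not isolated,
this graph contains a forest with $m^2$ edges. There are at most $N^{2m^2}$
such forests. Integrating out one leaf at a time shows that each is present
with probability at most $(2m^{-8})^{m^2}$.

By the usual volume bound, the projections of rank $\lceil m/2\rceil$ have a
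$1/m$-net in the operator norm with at most $(3m)^{m^2}$ elements. The
probability that one of the two events above occurs for some element of the
net is at most
\[
(3m^4e^{-m/60})^{m^2}+(6/m)^{m^2},
\]
which tends to zero. Fix vectors for which 1) holds and none of these events
occurs.

Given $F$, let $P$ project onto a subspace of $F^\perp$ of dimension
$\lceil m/2\rceil$. All but $3m^2$ indices $i$ are isolated and not short for
the nearest element of the net. For these indices,
$\langle Pv_i,v_i\rangle\ge1/4$ and $|\langle Pv_i,v_l\rangle|\le2\mu$ for all
$l\ne i$. Put $b=Pv_i/\langle Pv_i,v_i\rangle$. Then
$\langle b-v_i,v_i\rangle=0$, and $|\langle b-v_i,v_l\rangle|\le8\mu+\mu$ for
$l\ne i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
1) By Lemma~\ref{lem:evade}, it suffices to show that $\U$ is
$(\lfloor(m-1)/2\rfloor,6)$-evasive. Choose $\varphi_j$ and $p_j\in\U$
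recursively. Let $\varphi_j\ne0$ vanish on $Q_j$ and, if $j\ge1$, at
$p_{j-1}$. These are at most $m$ linear conditions. Scale $\varphi_j$ so that
$\max\varphi_j=\|\varphi_j\|=3$, and let $p_j$ be a maximizer. The function
$(1-s)\varphi_{j-1}+s\varphi_j$ equals $3(1-s)$ at $p_{j-1}$ and is at least
$3(2s-1)$ at $p_j$. One of these numbers is at least $1$.

2) Let $\U_m$ be the polytope of Lemma~\ref{lem:poly}. By
Lemma~\ref{lem:evade}, it suffices to show that it is
$(\lfloor m/4\rfloor,60\mu)$-evasive for large $m$. Given $Q_0,\dots,Q_J$, let
$F_j$ be the linear span of $Q_j$, so that $\dim F_j\le m/2$. Put
$W=\lceil1/\mu\rceil$ and
\[
w_k(j)=\max\{0,\ 1-|j-kW|/W\},\qquad k=0,1,\dots
\]
For each $j$, these weights sum to one. For each $k$, fewer than $2W$ values
of $j$ have $w_k(j)>0$. Since $6m^2W<m^3$, there is an index $i_k$ to which
part 2) of Lemma~\ref{lem:poly} applies for all the corresponding $F_j$. Let
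$b_{k,j}\perp F_j$ be the resulting vectors, and set
\[
\varphi_j=3\sum_kw_k(j)\,b_{k,j},\qquad
\bar\varphi_j=3\sum_kw_k(j)\,v_{i_k}.
\]
Then $\varphi_j$ vanishes on $Q_j$, and
$\|\varphi_j-\bar\varphi_j\|\le27\mu$. Since $\|v_i\|=1$, it follows that
$\|\varphi_j\|\le3+27\mu\le4$ and
\[
\|\varphi_j-\varphi_{j-1}\|\le54\mu+6/W\le60\mu .
\]
A convex combination of $\varphi_{j-1}$ and $\varphi_j$ lies within $27\mu$ of
$3((1-s)v_{i_k}+sv_{i_{k+1}})$ for some $k$ and $s\in[0,1]$. At whichever of
$v_{i_k},v_{i_{k+1}}$ has the larger weight, its value is at least
$\frac32-\frac32\mu-27\mu\ge1$.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Measurements and Probing}

The state is available exactly in \cite{capone23}, so the numbers $y_k$
require no additional sensor. Theorems~\ref{thm:suff} and~\ref{thm:convex} use
$L$ and $M$ only through \eqref{eq:eta}. They remain valid with $LM\tau$
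replaced by any $\eta$ for which \eqref{eq:eta} holds. For instance, if $h$ is
measured with error at most $\nu$ and $\alpha$ is $L_\alpha$-Lipschitz, one
can take $\eta=LM\tau+2\nu/\tau+L_\alpha\nu$. Faster sampling therefore calls
for more accurate sensing.

Our controllers store only the current round of data. In exchange they never
stop probing, which may wear actuators. The method of
\cite{capone23,capone25} builds a global model and eventually stops exploring.

\subsection{Scope of the Bounds}

The impossibility results concern piecewise constant inputs and guarantees
that are uniform over Assumption~\ref{as}. Their safe sets can be very large
discs. They do not contradict the bounds of \cite{capone23,capone25}, which
depend on a kernel, a norm bound and the domain. Nor does
Theorem~\ref{thm:nec} say that safety is impossible without the cap condition.
It says that a safe controller must keep violating the CBF constraint.

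The threshold $\eta_0$ in Theorem~\ref{thm:suff} comes from compactness, and
we have no explicit estimate of it for nonconvex sets. The $m^{3/2}$ lower
bound is asymptotic, and we do not know whether its factor $\sqrt{\log m}$ can
be removed. We have not optimized the constants.

\section{Conclusion}\label{sec:concl}

Without a model, a CBF certificate can be kept feasible forever exactly when
the input set satisfies the cap condition, and $m$ samples are then enough to
obtain it. For convex input sets, the required sampling frequency grows as $m$
in the most common cases and essentially as $m^{3/2}$ in the worst case.
Natural next steps are to find this frequency for nonconvex sets and to extend
the characterization to several simultaneous barrier functions.

\end{document}
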